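# A nonautonomous Łojasiewicz–Simon theorem and local convergence for the analytic split DC program in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f\ge 0$ be analytic near a zero $\bar x$ in a real Hilbert space, with a Fredholm Hessian at $\bar x$. We prove that a gradient iteration started near $\bar x$ converges strongly to a zero of $f$ even if its objective is replaced at every step. The objectives must be nonnegative, bounded in $C^\infty$ and subject to the usual step-size bound, and their sums over windows of a fixed length must be comparable to $f$. They need not be analytic or satisfy a Łojasiewicz inequality.

We deduce local strong convergence of the split proximal linearized algorithm, with variable parameters and any finite number of outputs, for nonconvex split DC programs that are analytic near a solution and have a Fredholm combined Hessian there. The algorithm is unchanged if one component of each DC function is a multiple of the squared norm. Other decompositions are handled by an inner loop. For two outputs we show that no weaker condition on the Hessians suffices.

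**MSC:** 90C26; 65K10; 47J25; 32B20

**Keywords:** Split DC program; Strong convergence; Łojasiewicz–Simon inequality; Fredholm operator; Lipschitz stratification

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $f_i=g_i-h_i$, where $g_i,h_i:H_i\to\mathbb R$ are continuous and convex. Chuang and Chen [1] studied the split DC program

$$\text{(SDCP)}\qquad \text{Find } \bar x\in\arg\min f_1 \text{ such that } A\bar x\in\arg\min f_2$$

by the following method.

**Algorithm 1.1** (Split proximal linearized algorithm [1]) From $x_1\in H_1$, compute

$$\begin{cases} y_n:=\arg\min_{v}\{g_2(v)+\frac1{2\beta_n}\|v-Ax_n\|^2-\langle\nabla h_2(Ax_n),v\rangle\},\\ z_n:=x_n-r_nA^*(Ax_n-y_n),\\ x_{n+1}:=\arg\min_{u}\{g_1(u)+\frac1{2\beta_n}\|u-z_n\|^2-\langle\nabla h_1(z_n),u\rangle\}.\end{cases}$$

In 2018, Chuang and Yang [2] proved its weak convergence in infinite dimensions when $g_i$ is $\rho$-strongly convex, $\nabla h_i$ is $L$-Lipschitz, and $\rho\ge L$. They also treated a hybrid variant for $\rho>L$. These assumptions make $f_1$ and $f_2$ convex, so the nonconvex problem that motivates the model is not covered.

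For a single nonconvex analytic function with Fredholm Hessian, the standard tool is the Łojasiewicz–Simon inequality [3, 4]. Inequalities of this type give convergence of methods that decrease one fixed function [5, 6]; see [7] for recent work on DC algorithms in Hilbert spaces. With constant parameters and exact proximal steps, Algorithm 1.1 is such a method. When the parameters vary, the function being decreased varies too. With three or more outputs, even cyclic convex projections have no general variational description [8]. Existing results for cyclic or sampled nonconvex steps use further structure, such as two sets in a Euclidean space [9], quadratic growth [10], or the tangential cone condition [11].

In this paper we prove the following results.

1. Simon's convergence theorem at a minimizer survives changes of the objective. Let $f\ge0$ be analytic with Fredholm Hessian at a zero. The iteration $x_{n+1}=x_n-\nabla\varphi_n(x_n)$ converges locally and strongly for every sequence $\varphi_n\ge0$ that is bounded in $C^\infty$, obeys a step-size bound, and has window sums comparable to $f$ (Theorem 4.2).
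2. Split DC programs with finitely many outputs can be solved locally if they are analytic near a solution and the combined Hessian is Fredholm (Theorem 5.1). This applies to Algorithm 1.1 itself if $g_i$ or $h_i$ is a multiple of $\|\cdot\|^2$ for each $i$. For other decompositions we add an inner loop, without which the method can diverge.
3. For (SDCP), the Fredholm property of $\nabla^2f_1(\bar x)+A^*\nabla^2f_2(A\bar x)A$ is exactly the condition on the Hessians that guarantees local convergence for analytic data (Theorem 5.2).

The solutions may be degenerate and nonisolated. The results are local, they require smoothness near the solution, and they do not address the hybrid step of [2].

The main tool is a function $V$ that satisfies the logarithmic Euler identity

$$\langle\nabla V,\nabla\varphi\rangle=\varphi\log(1/f)+O(f)$$

simultaneously for all smooth $\varphi$ with $0\le\varphi\le Cf$.

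Several ingredients have earlier sources. The reduction to a finite-dimensional manifold is Simon's [3]. Kirchheim, Kopecká and Müller [12] controlled products of linear projections by Whitney extensions whose gradients are tangent to the subspaces. Lipschitz stratifications were applied to subgradient methods in [13, 14], and monomialization to gradient inequalities in [15, 16]. The near-additivity of $z\log(1/\|z\|)$, which lets us attach the infinite-dimensional directions, is familiar from Kalton and Peck [17].

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$. On any Hilbert space, put

$$\Lambda(z):=z\log\frac1{\|z\|},\qquad \omega(z):=\frac12\|z\|^2\log\frac1{\|z\|},$$

both being zero at $z=0$. We often use

$$s\log(t/s)\le t\qquad(s,t>0).\tag{2.1}$$

If $\varphi\ge0$ has an $\ell$-Lipschitz gradient on a ball and vanishes at its center, then on the concentric ball of half the radius

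$$\|\nabla\varphi\|^2\le2\ell\varphi,\quad\text{and so }\sqrt\varphi\text{ is Lipschitz}.\tag{2.2}$$

**Definition 2.1** A family of functions on an open ball is *bounded in $C^\infty$* if, for each $k\ge0$, their $k$th derivatives exist and have a common bound on the ball.

An analytic function has bounded derivatives of every order on a small ball. A bounded positive semidefinite self-adjoint operator $B$ is Fredholm exactly when $\ker B$ is finite-dimensional and $B\ge cI$ on $(\ker B)^\perp$. Otherwise there is an orthonormal sequence $\{e_j\}$ with $Be_j\to0$. The Fredholm operators form an open set.

All subanalytic sets below are bounded. We use cell decomposition, definable choice and the Łojasiewicz inequality for them; see [18].

**Definition 2.2** A partition is *compatible* with a family of sets if each piece is contained in, or disjoint from, each set of the family. A set is *quasiconvex* if any two of its points $p,q$ are joined in it by a path of length at most $C\|p-q\|$.

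**Lemma 2.1** ([15, Thm. 0.1 and Sect. 4]) *Let $Z\subset\mathbb R^d$ be compact and subanalytic, and let finitely many analytic functions $F$ be given near $Z$. There are finitely many analytic maps $\chi:(-1,1)^n\to Z$, with $n$ depending on $\chi$, such that the sets $\chi([-\frac12,\frac12]^n)$ cover $Z$, and each $F\circ\chi$ is either zero or a monomial $t^\alpha$ times a nowhere vanishing analytic function.*

**Lemma 2.2** ([19]) *A bounded subanalytic set is a finite disjoint union of quasiconvex subanalytic submanifolds.*

The next lemma is the part of the theory of Lipschitz stratifications that we need.

**Lemma 2.3** ([20, 21]) *Let $X\subset\mathbb R^d$ be a compact subanalytic set of dimension $j\ge1$, and let $\mathcal A$ be a finite family of subanalytic subsets. There is a finite partition of $X$ into subanalytic $C^2$ submanifolds, called strata, which is compatible with $\mathcal A$ and has the following properties.*

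(i) *The union $X^{j-1}$ of the strata of dimension less than $j$ is compact, and $X\setminus X^{j-1}$ is a $C^2$ submanifold.*

(ii) *If $X^{j-1}\subset Z\subset X$, then every vector field on $Z$ that is tangent to the strata, $\lambda$-Lipschitz and bounded by $\lambda$ extends to a $C\lambda$-Lipschitz field on $X$ tangent to the strata. The constant $C$ does not depend on $Z$.*

**Lemma 2.4** ([22, Ch. VI]) *Let $Y\subset\mathbb R^d$ be nonempty and compact.*

(i) *There is a smooth function $\tilde d\asymp\operatorname{dist}(\cdot,Y)$ on $\mathbb R^d\setminus Y$ with $\|\nabla\tilde d\|\le C$ and $\|\nabla^2\tilde d\|\le C/\tilde d$.*

(ii) *If $\nu:Y\to\mathbb R^d$ is Lipschitz and $|\langle\nu(p),q-p\rangle|\le C\|q-p\|^2$ on $Y$, then some $G\in C^{1,1}(\mathbb R^d)$ satisfies $G=0$ and $\nabla G=\nu$ on $Y$.*

**Lemma 2.5** (Janet–Cartan; see [23, Ch. 1]) *A finite-dimensional analytic Riemannian manifold has, near each point, an analytic isometric embedding into a Euclidean space.*

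## 3 Auxiliary results in finite-dimensional real Hilbert space

Let $U\subset\mathbb R^d$ be the open ball of radius $1/2$ about $0$. Let $X\subset U$ be a compact subanalytic set containing $0$, and let $\mathcal A$ be a finite family of subanalytic subsets of $X$. Only Theorem 3.1 is used in later sections.

A refinement similar to the following one appears in [13, Thm. 2.5].

**Lemma 3.1** *There are compact subanalytic sets $\{0\}=Y_0\subset Y_1\subset\dots\subset Y_J=X$ such that:*

(i) *the sets $M_0:=Y_0$ and $M_k:=Y_k\setminus Y_{k-1}$ are quasiconvex $C^2$ submanifolds and form a partition compatible with $\mathcal A$;*

(ii) *if $Y_{k-1}\subset Z\subset Y_k$, every $\lambda$-Lipschitz field on $Z$ tangent to this partition extends to a $C\lambda$-Lipschitz field on $X$ tangent to it.*

*Proof* We use induction on $j=\dim X$. If $j=0$, take singletons. If $j\ge1$, take the strata of Lemma 2.3 for $\mathcal A\cup\{\{0\}\}$. Apply Lemma 2.2 to each stratum of dimension $j$, and let $\Gamma_1,\dots,\Gamma_l$ be the resulting pieces of dimension $j$. They are open in $X$. Hence $X':=X\setminus\bigcup\Gamma_i$ is compact, contains $X^{j-1}$, and has dimension less than $j$.

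Apply the induction hypothesis to $X'$ and the traces of the strata on it, and then append $\Gamma_1,\dots,\Gamma_l$ one at a time. This gives (i).

In (ii), the induction hypothesis reduces us to the case $Z\supset X'$. The field is tangent to the original strata. It vanishes at $0$, so it is bounded by its Lipschitz constant. Lemma 2.3 extends it to $X$, and on $\bigcup\Gamma_i$ the two notions of tangency agree. □

From now on, "tangent" refers to this partition. For $p\in M_k$, let $T_p:=T_pM_k$, let $P_p$ be the orthogonal projection onto $T_p$, and let $Q_p:=I-P_p$. Put $d_k:=\operatorname{dist}(\cdot,Y_k)$ and $d_{-1}:=1$. Let $\pi_kx$ be a point of $Y_k$ nearest to $x$.

Let $k\ge1$, $p\in M_k$ and $\tau\in T_p$. Lemma 3.1(ii) with $Z=Y_{k-1}\cup\{p\}$ gives a tangent field $e$ on $X$ such that

$$e(p)=\tau,\qquad \operatorname{Lip}(e)\le C\|\tau\|/d_{k-1}(p).\tag{3.1}$$

Since $Q_q\tau=Q_q(e(p)-e(q))$, we get

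$$\|Q_qP_p\|\le C\|q-p\|/d_{k-1}(p)\qquad(q\in X).\tag{3.2}$$

If $q\in M_k$, the two projections have equal rank, so $\|P_q-P_p\|=\|Q_qP_p\|$. Integrating along a short path in $M_k$ gives the second of the estimates

$$\|P_q-P_p\|\le\frac{C\|q-p\|}{d_{k-1}(p)},\qquad \|Q_p(q-p)\|\le\frac{C\|q-p\|^2}{d_{k-1}(p)}\qquad(p,q\in M_k).\tag{3.3}$$

**Lemma 3.2** *For each $l$ there is $C$ with the following property. For any $p_1,\dots,p_l\in X$ there are $u_i\in T_{p_i}$ such that*

$$\|u_i-u_j-\Lambda(p_i-p_j)\|\le C\|p_i-p_j\|\qquad\text{for all }i,j.$$

*Proof* It suffices to treat one product $S=M_{k_1}\times\dots\times M_{k_l}$. This manifold is open in its closure. Apply Lemma 2.1 to $\overline S$ and the coordinates $F$ of all differences $p_i-p_j$.

Write $(p_1,\dots,p_l)=\chi(t)$ with $t\in[-\frac12,\frac12]^n$, and let $w$ have coordinates $t_a\log(1/|t_a|)$. Put $(u_1,\dots,u_l):=D\chi(t)w$. The map $\chi$ sends a neighborhood of $t$ into $S$, so $u_i\in T_{p_i}$.

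The derivative of $t^\alpha$ along $w$ is $t^\alpha\log(1/|t^\alpha|)$, read as zero when $t^\alpha=0$. Since $w$ is bounded, the derivative of $F\circ\chi$ along $w$ is $F\log(1/|F|)+O(|F|)$. If $F$ is a coordinate of $z=p_i-p_j$, this equals $F\log(1/\|z\|)+O(\|z\|)$ by (2.1). □

**Lemma 3.3** *There are nonnegative functions $\phi_0=\omega,\phi_1,\dots,\phi_J\in C^1(U)$ such that $\phi_k$ is $C^2$ outside $Y_k$ and vanishes on $Y_k$ together with its gradient. The sums $\Phi_k:=\phi_0+\dots+\phi_k$ satisfy:*

(i) *$Q_q\nabla^2\Phi_k(x)=\log(1/d_k(x))Q_q+O(1)$ if $x\in U\setminus Y_k$, $q\in X$ and $\|x-q\|\le d_k(x)$;*

(ii) *$\nabla\Phi_k(x)-\nabla\Phi_k(\pi_kx)=\Lambda(x-\pi_kx)+O(d_k(x))$ for $x\in U$;*

(iii) *$\|\nabla\Phi_J(x)-\nabla\Phi_J(x')\|\le h(\log(1/h)+C)$ if $x,x'\in U$ and $0<h:=\|x-x'\|\le1/2$.*

*Proof* Fix a small $\eta\in(0,1/2)$. Put $O_0:=U$ and $O_k:=\{x\in U:d_k(x)<\eta d_{k-1}(x)\}$ for $k\ge1$.

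Let $k\ge1$ and $x\in O_k$. Any nearest points $p,q\in Y_k$ lie in $M_k$, and $d_{k-1}(p)\ge d_{k-1}(x)/2$. Since $x-p\perp T_p$, (3.3) gives

$$\|q-p\|^2=2\langle x-p,q-p\rangle\le C\eta\|q-p\|^2.$$

So the nearest point is unique if $\eta$ is small. By (3.3), the second fundamental form of $M_k$ at $p$ is $O(1/d_{k-1}(p))$. The implicit function theorem now shows that $\pi_k$ is $C^1$ on $O_k$, with

$$\nabla(d_k^2/2)=x-\pi_kx,\qquad I-D\pi_k=Q_{\pi_kx}+O(d_k/d_{k-1}).\tag{3.4}$$

Take $\tilde d\asymp d_{k-1}$ from Lemma 2.4(i), scaled so that $\tilde d\le\eta d_{k-1}/2$. Take a smooth $\zeta\ge0$ with $\zeta(t)=0$ for $t\le0$ and $\zeta(t)=t$ for $t\ge1$. Outside $Y_k$, define

$$a_k:=\zeta\big(\log(\tilde d/d_k)\big),\qquad \phi_k:=\tfrac12a_kd_k^2,\qquad \ell_k:=\log(d_{k-1}/d_k)\ge0.$$

On $O_k\setminus Y_k$ we have $a_k=\ell_k+O(1)$, $\nabla a_k=O(d_k^{-1})$ and $\nabla^2a_k=O(d_k^{-2})$. At the other points of $U\setminus Y_k$, the function $\phi_k$ vanishes locally and $\ell_k\le\log(1/\eta)$. Since $\ell_ke^{-\ell_k}\le1$, we obtain on $U\setminus Y_k$

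$$\nabla\phi_k=\ell_k\,(x-\pi_kx)+O(d_k),\qquad \nabla^2\phi_k=\ell_kQ_{\pi_kx}+O(1).\tag{3.5}$$

These formulas also hold for $\phi_0=\omega$ and $\ell_0:=\log(1/d_0)$. Extending $\phi_k$ by zero on $Y_k$ gives a $C^1$ function. Note that $\ell_0+\dots+\ell_k=\log(1/d_k)$.

(i) It suffices to bound $\ell_i\|Q_qP_{\pi_ix}\|$ for $i\le k$. This is immediate if $i=0$ or $x\notin O_i$. Otherwise $\|q-\pi_ix\|\le2d_i(x)$, and (3.2) gives the bound $C\ell_ie^{-\ell_i}$.

(ii) Let $x\notin Y_k$, $q:=\pi_kx$ and $x_t:=q+t(x-q)$ for $0<t\le1$. Then $d_k(x_t)=td_k(x)$ and $Q_q(x-q)=x-q$. The transpose of (i) gives

$$\nabla^2\Phi_k(x_t)(x-q)=\log\frac1{td_k(x)}\,(x-q)+O(d_k(x)).$$

Integration in $t$ proves (ii).

(iii) Let $k$ be the least index with $d_k(x)<2h$, and put $k:=J+1$ if there is none. On the segment $[x,x']$ we have $d_{k-1}\ge d_{k-1}(x)/2\ge h$. With $\Phi_{-1}:=0$, (3.5) gives

$$\|\nabla\Phi_{k-1}(x)-\nabla\Phi_{k-1}(x')\|\le h\big(\log(1/d_{k-1}(x))+C\big).$$

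This settles the case $k=J+1$, so let $k\le J$. For $j>k$, (2.1) and (3.5) give $\|\nabla\phi_j\|\le Cd_{j-1}\le Ch$ on the segment.

Finally, put $\lambda:=\log(d_{k-1}(x)/h)$. On the segment, $\nabla\phi_k(z)=\lambda(z-\pi_kz)+O(h)$. If $d_{k-1}(x)\le6h/\eta$, this is $O(h)$. Otherwise the segment lies in $O_k$, and $\|I-D\pi_k\|\le1+Ce^{-\lambda}$ on it. In both cases

$$\|\nabla\phi_k(x)-\nabla\phi_k(x')\|\le h(\lambda+C).$$

Adding these estimates proves (iii). □

**Lemma 3.4** *Let $G\in C^{1,1}(\mathbb R^d)$, and suppose that $v:=\nabla(\Phi_k+G)$ is tangent on $Y_k$. For all $a\in Y_k$ and $p,p'\in X$ there are $\tau\in T_p$ and $\tau'\in T_{p'}$ such that, with uniform constants,*

$$\tau=v(a)+\Lambda(p-a)+O(\|p-a\|),\qquad \tau'=\tau+\Lambda(p'-p)+O(\|p'-p\|).$$

*Proof* Put $q_0:=a$. If $q_i\in M_l$ with $l\ge1$, put $q_{i+1}:=\pi_{l-1}q_i$. The chain ends at $q_r=0$ with $r\le k$. For $j\ge l$, the gradient of $\phi_j$ vanishes at both $q_i$ and $q_{i+1}$. So Lemma 3.3(ii) gives

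$$v(q_i)-v(q_{i+1})=\Lambda(q_i-q_{i+1})+O(\|q_i-q_{i+1}\|).$$

Let $u(\cdot)$ denote the vectors that Lemma 3.2 assigns to $q_0,\dots,q_r,p,p'$. Then $w_i:=v(q_i)-u(q_i)$ lies in $T_{q_i}$, $w_r=0$, and $\|w_i-w_{i+1}\|\le C\|q_i-q_{i+1}\|$.

By downward induction we find tangent fields $e_i$ on $X$ with $e_i(q_i)=w_i$ and $\operatorname{Lip}(e_i)\le C$. Start with $e_r=0$. Given $e_{i+1}$, the vector $w_i-e_{i+1}(q_i)$ lies in $T_{q_i}$ and has norm at most $C\|q_i-q_{i+1}\|=Cd_{l-1}(q_i)$. Add to $e_{i+1}$ the field that (3.1) provides for this vector.

Now take $\tau:=u(p)+e_0(p)$ and $\tau':=u(p')+e_0(p')$. □

**Proposition 3.1** *There is $G\in C^{1,1}(\mathbb R^d)$ with $G(0)=0$ and $\nabla G(0)=0$ such that $\nabla(\Phi_J+G)$ is tangent on $X$.*

*Proof* We construct $G_k$ such that $\nabla(\Phi_k+G_k)$ is tangent on $Y_k$, starting with $G_0=0$. Given $G_{k-1}$, put $v:=\nabla(\Phi_{k-1}+G_{k-1})$ and $\nu(p):=Q_pv(p)$ for $p\in M_k$.

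Let $p,p'\in M_k$ and $h:=\|p'-p\|$. Apply Lemma 3.4, for the index $k-1$, with $a=\pi_{k-1}p$. By Lemma 3.3(ii), the vector $w:=v(p)-\tau$ is $O(d_{k-1}(p))$. Since $\nu(p)=Q_pw$,

$$\|\nu(p)\|\le Cd_{k-1}(p).\tag{3.6}$$

Also $\nu(p')=Q_{p'}(v(p')-\tau')$, and therefore

$$\nu(p')-\nu(p)=(Q_{p'}-Q_p)w+Q_{p'}\big(\nabla\Phi_{k-1}(p')-\nabla\Phi_{k-1}(p)\big)-Q_{p'}\Lambda(p'-p)+O(h).$$

Fix $p$ and let $p'\to p$. By (3.3), the first term is $O(h)$ and the third is $o(h)$. By Lemma 3.3(i) with $x=q=p$, and by (3.3), the second term is

$$\log(1/d_{k-1}(p))\,Q_p(p'-p)+O(h)+o(h)=O(h)+o(h).$$

The constants in the $O(h)$ terms do not depend on $p$. Thus the pointwise Lipschitz constant of $\nu$ is bounded on $M_k$. By quasiconvexity, $\nu$ is Lipschitz on $M_k$.

Extend $\nu$ by zero on $Y_{k-1}$. By (3.3) and (3.6), it satisfies the hypotheses of Lemma 2.4(ii) on $Y_k$. Subtract the resulting function from $G_{k-1}$ to define $G_k$. On $Y_k$ we have $\nabla(\Phi_k+G_k)=v-\nu$, which is tangent. Every correction vanishes at $0$ together with its gradient. □

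**Theorem 3.1** *Let $\mathcal N\subset\mathbb R^d$ be a subanalytic $C^2$ submanifold that contains $0$ and lies in the ball of radius $1/4$ about $0$. Let $t_1,\dots,t_n:\mathcal N\to[-1,1]$ be subanalytic. There is $W\in C^1(U)$, with $W(0)=0$ and $\nabla W(0)=0$, such that:*

(i) *$W(x)\ge\omega(x)-C\|x\|^2$;*

(ii) *$W(x+u)\le W(x)+\langle\nabla W(x),u\rangle+\omega(u)+C\|u\|^2$ if $x,x+u\in U$ and $\|u\|\le1/2$;*

(iii) *$\nabla W$ is tangent to $\mathcal N$, and on a dense open subset of $\mathcal N$,*

$$Dt_a\,[\nabla W]=t_a\log(1/|t_a|)+O(|t_a|)\qquad(a=1,\dots,n).$$

*Proof* Let $\Gamma$ be a dense open subanalytic subset of $\mathcal N$ on which all $t_a$ are $C^1$. Put $\psi:=\min\{1/4,\operatorname{dist}(\cdot,\overline\Gamma\setminus\Gamma)\}$. The Łojasiewicz inequality gives an integer $l\ge1$ with $\|\nabla t_a\|\le C\psi^{-l}$ on $\Gamma$. On a smaller dense open subanalytic set $\Gamma'$, the functions

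$$F_0:=\psi^l,\qquad F_a:=t_a\psi^l$$

are $C^1$, have bounded gradients, and are bounded by $1/4$.

Work in $\mathbb R^{d+1}$. Let $\mathcal A$ consist of $\mathcal N\times\{0\}$ and the graphs of $F_0,\dots,F_n$ over $\Gamma'$, and let $X$ be the closure of their union. Take $\Phi_J+G$ from Proposition 3.1 and put $W(x):=(\Phi_J+G)(x,0)$.

Then (i) holds because $\Phi_J\ge\omega$, and (ii) follows by integrating Lemma 3.3(iii). For $x\in\mathcal N$, compatibility shows that the gradient of $\Phi_J+G$ at $(x,0)$ lies in $T_x\mathcal N\times\{0\}$. So it equals $(\nabla W(x),0)$.

Let $F$ be one of $F_0,\dots,F_n$, and let $x\in\Gamma'$. Apply Lemma 3.4 with base point $(x,0)$ and $p=(x,F(x))$. The vector $\tau$ is tangent to the graph of $F$, so it is orthogonal to the bounded vector $(-\nabla F(x),1)$. Hence

$$DF\,[\nabla W]=F\log(1/|F|)+O(|F|).$$

The quotient rule for $t_a=F_a/F_0$ gives (iii). □

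The function $\omega$ satisfies Theorem 3.1(ii) on any Hilbert space. To see this, restrict it to a plane through $0$, $x$ and $x+u$, and use Lemma 3.3(iii) with $X=\{0\}$.

## 4 Main results in infinite-dimensional real Hilbert space

Let $H$ be a real Hilbert space, and let $\mathcal B$ be an open ball with center $\bar x$. Throughout this section, $f:\mathcal B\to[0,\infty)$ is analytic, $f(\bar x)=0$, and $\nabla^2f(\bar x)$ is Fredholm. Put $K:=\ker\nabla^2f(\bar x)$.

**Lemma 4.1** *There is an analytic map $\mu$ from a neighborhood of $0$ in $K$ to $H$ such that $\mu(0)=\bar x$ and $D\mu(0)$ is the inclusion. There are analytic maps $s(x)\in K$ and $y(x)\in H$ near $\bar x$ such that $s\circ\mu$ is the identity and*

$$x=\mu(s)+y,\qquad D\mu(s)^*y=0,\qquad f(x)\asymp f(\mu(s))+\|y\|^2.\tag{4.1}$$

*In particular, a sequence in a sufficiently small ball about $\bar x$ along which $f$ tends to zero has a strongly convergent subsequence.*

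*Proof* The Hessian is positive definite on $K^\perp$. The analytic implicit function theorem gives $\mu(s)\in\bar x+s+K^\perp$ with $\nabla f(\mu(s))\in K$, and $D\mu(0)$ is the inclusion. By Taylor's formula,

$$f(\mu(s')+e)\ge c\|e\|^2\qquad\text{for small }s'\in K,\ e\in K^\perp.$$

Every $x$ near $\bar x$ has the form $\mu(s')+e$.

Solve $D\mu(s)^*(x-\mu(s))=0$ for $s=s(x)$ by the implicit function theorem, and put $y:=x-\mu(s)$. The map $y$ is Lipschitz and vanishes on the range of $\mu$. Hence $\|y(x)\|^2\le C\|e\|^2\le Cf(x)$. By (2.2), $|\sqrt{f(x)}-\sqrt{f(\mu(s))}|\le C\|y\|$. These two estimates give (4.1). The last assertion follows because $K$ is finite-dimensional. □

**Theorem 4.1** (Logarithmic Euler identity) *There is a $C^1$ function $V$ near $\bar x$ with the following properties, where $o(1)\to0$ as $x\to\bar x$ and $u\to0$.*

(i) *$V(x)=(1+o(1))\,\omega(x-\bar x)$.*

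(ii) *$V(x+u)\le V(x)+\langle\nabla V(x),u\rangle+(1+o(1))\,\omega(u)$.*

(iii) *Let $\mathcal F$ be any family that is bounded in $C^\infty$ on $\mathcal B$ and satisfies $0\le\varphi\le Cf$ for all $\varphi\in\mathcal F$. Then*

$$\langle\nabla V(x),\nabla\varphi(x)\rangle=\varphi(x)\log\frac1{f(x)}+O(f(x)),$$

*uniformly for $\varphi\in\mathcal F$ and for $x$ near $\bar x$ with $f(x)>0$.*

*Proof* Assume $\bar x=0$. Put $\sigma:=\sqrt{f\circ\mu}$ and $\mathsf G:=D\mu^*D\mu$. If $K=\{0\}$, take $\iota=0$, $W=0$ and $v=0$, and go to Step 2.

*Step 1: an identity for smooth functions on $K$.* By Lemma 2.5 there is an analytic embedding $\iota$ of a neighborhood of $0\in K$ into some $\mathbb R^d$, with $\iota(0)=0$ and $D\iota^*D\iota=\mathsf G$. Let $Z\subset K$ be a small closed ball about $0$, and apply Lemma 2.1 to $Z$ and $\sigma^2$.

By definable choice, each $s\in Z$ can be written as $s=\chi(t(s))$, where the chart $\chi$ and the point $t(s)\in[-\frac12,\frac12]^n$ depend subanalytically on $s$. Adding dummy variables, we may use the same $n$ for all charts. The chosen chart is locally constant on a dense open set.

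Apply Theorem 3.1 to $\mathcal N:=\iota(\operatorname{int}Z)$ and the functions $t_a\circ\iota^{-1}$. Write

$$\nabla W(\iota(s))=D\iota(s)v(s).$$

The field $v$ is continuous and bounded. We claim that if $q\in\{1,2\}$, and $g$ is smooth near $Z$ with $|g|\le C\sigma^q$ on $Z$, then

$$Dg\,[v]=q\,g\log(1/\sigma)+O(\sigma^q).\tag{4.2}$$

The right side is read as zero where $\sigma=0$. Its constant depends on $g$ only through bounds for finitely many derivatives.

The claim is trivial if $\sigma\equiv0$. Otherwise $\{\sigma>0\}$ is dense, and by continuity it suffices to prove (4.2) on a dense subset of it. In a chart used there, $\sigma^2\circ\chi$ is nonnegative and not identically zero. So its monomial has even exponents, and $\sigma\circ\chi\asymp|t^\alpha|$ on the closed cube for some $\alpha$.

Thus $|g\circ\chi|\le C|t^{q\alpha}|$. Taylor's formula, applied in one variable at a time, gives

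$$g\circ\chi=t^{q\alpha}w(t),\qquad \|w\|_{C^1}\le C\|g\circ\chi\|_{C^{q|\alpha|+1}}.$$

By Theorem 3.1(iii), on a dense open set the vector $Dt\,[v]$ is bounded and

$$D(t^{q\alpha})[v]=t^{q\alpha}\log(1/|t^{q\alpha}|)+O(|t^{q\alpha}|).$$

Differentiating $g(s)=t(s)^{q\alpha}w(t(s))$ now proves (4.2).

*Step 2: the function $V$.* Define

$$V(x):=W\big(\iota(s(x))\big)+\omega(y(x)).$$

The map $\Theta(x):=(\iota(s(x)),y(x))\in\mathbb R^d\times H$ is analytic, and $D\Theta(0)$ is a linear isometry. Hence

$$\Theta(x+u)-\Theta(x)=D\Theta(x)u+O(\|u\|^2),\qquad \|\Theta(x+u)-\Theta(x)\|=(1+o(1))\|u\|.$$

For $z=(z_1,z_2)\in\mathbb R^d\times H$, (2.1) gives

$$\omega(z)\le\omega(z_1)+\omega(z_2)\le\omega(z)+C\|z\|^2.$$

Theorem 3.1(ii), for $W$ and for $\omega$, now gives (ii). Taking $x=0$ gives the upper bound in (i), and Theorem 3.1(i) gives the lower bound.

*Step 3: the identity on $H$.* Let $x=\mu(s)+y$ with $f(x)>0$. Put

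$$R:=(\sigma(s)^2+\|y\|^2)^{1/2},\qquad \lambda:=\log(1/R).$$

At the point $\mu(s)$, the derivative of the map $s(\cdot)$ is $\mathsf G^{-1}D\mu^*$, and that of $y(\cdot)$ is the orthogonal projection onto $\ker D\mu(s)^*$. At $x$, both derivatives differ from these by $O(\|y\|)$. Also $\nabla\omega(y)=\Lambda(y)-y/2=\lambda y+O(R)$ by (2.1). Therefore

$$\nabla V(x)=D\mu(s)v(s)+\lambda y+O(R).\tag{4.3}$$

Let $\varphi\in\mathcal F$. Put $a:=\varphi\circ\mu$, $b:=\nabla\varphi\circ\mu$ and $S:=\nabla^2\varphi(\mu(s))$. By (2.2) and (4.1), we have $a=O(\sigma^2)$, $b=O(\sigma)$ and $\nabla\varphi(x)=O(R)$.

Apply (4.2) to $a$ with $q=2$, and to $\langle b,e\rangle$ with $q=1$ for every unit vector $e\in H$. Since $\sigma^q\log(R/\sigma)\le R^q$, we obtain

$$\langle b,D\mu\,v\rangle=2\lambda a+O(R^2),\qquad S\,D\mu\,v=\lambda b+O(R).\tag{4.4}$$

Combining (4.3) and (4.4) with $\nabla\varphi(x)=b+Sy+O(\|y\|^2)$ gives

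$$\begin{aligned}\langle\nabla\varphi(x),\nabla V(x)\rangle&=\langle b+Sy,\ D\mu\,v+\lambda y\rangle+O(R^2)\\&=2\lambda\Big(a+\langle b,y\rangle+\tfrac12\langle Sy,y\rangle\Big)+O(R^2)\\&=2\lambda\varphi(x)+O(R^2+\lambda R^3).\end{aligned}$$

All constants are uniform on $\mathcal F$. By (4.1), $R^2\asymp f(x)$ and $2\lambda=\log(1/f(x))+O(1)$. This proves (iii). □

Now let $\{\varphi_n\}_{n\in\mathbb N}$ be functions on $\mathcal B$. We assume that there are $N\in\mathbb N$, $\theta\in(0,1)$ and $c,C>0$ such that:

(A1) $\{\varphi_n\}$ is bounded in $C^\infty$;

(A2) $0\le\varphi_n\le Cf$ and $\varphi_n+\dots+\varphi_{n+N-1}\ge cf$ for all $n$;

(A3) $\|\nabla\varphi_n\|^2\le4\theta\varphi_n$ for all $n$.

Step sizes are absorbed in $\varphi_n$. By (2.2), condition (A3) corresponds to steps bounded away from $2/\ell$ for functions with $\ell$-Lipschitz gradients. Fix numbers $\varepsilon_n\ge0$ with $\sum\varepsilon_n^2<\infty$.

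**Algorithm 4.1** From $x_1\in\mathcal B$, compute

$$x_{n+1}:=x_n-\nabla\varphi_n(x_n)+e_n,\qquad \|e_n\|\le\varepsilon_n\sqrt{\varphi_n(x_n)}.$$

**Theorem 4.2** *Assume* (A1)–(A3). *For every $\delta>0$ there is $\delta'>0$ such that every sequence generated by Algorithm 4.1 with $\|x_1-\bar x\|<\delta'$ has the following properties.*

(i) *It stays in $\mathcal B$ within distance $\delta$ of $\bar x$, and $\sum_nf(x_n)<\infty$.*

(ii) *It converges strongly to a zero of $f$.*

(iii) *If all $\varepsilon_n=0$ and $f(x)\ge c\|x-\bar x\|^\gamma$ near $\bar x$ for some $\gamma>2$, then $\|x_n-\bar x\|=O(n^{-1/(\gamma-2)})$.*

*Proof* Let $z\in\mathcal B$ be any zero of $f$ at which the Hessian is Fredholm. Let $V$ be given by Theorem 4.1 on a ball about $z$. The constants below may depend on $z$.

Put $a_n:=\varphi_n(x_n)$ and $u_n:=x_{n+1}-x_n$. For $x_n$ near $z$,

$$\|u_n\|\le(2\sqrt\theta+\varepsilon_n)\sqrt{a_n}\le C\sqrt{f(x_n)}\le C\|x_n-z\|.\tag{4.5}$$

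Since $\sqrt f$ is Lipschitz near $z$, there is $\kappa\ge1$ such that, for $x_n$ close enough to $z$,

$$\|x_j-z\|\le\kappa\|x_n-z\|,\qquad f(x_j)\le Cf(x_n)\qquad(n\le j\le n+N).\tag{4.6}$$

If $f(x_n)=0$, the sequence is constant from then on. Otherwise put $\lambda:=\log(1/f(x_n))$, and let $n\le j<n+N$. Theorem 4.1(iii), (4.6) and (2.1) give

$$\begin{aligned}\langle\nabla V(x_j),\nabla\varphi_j(x_j)\rangle&\ge\lambda a_j-Cf(x_n),\\ \langle\nabla V(x_j),e_j\rangle&\le\varepsilon_j^2+Cf(x_n),\\ \omega(u_j)&\le\tfrac14\lambda\|u_j\|^2+f(x_n).\end{aligned}$$

These inequalities are trivial if $f(x_j)=0$. Choose $n_0$ such that $(\sqrt\theta+\varepsilon_j/2)^2\le(1+\theta)/2$ for $j\ge n_0$. For $n\ge n_0$ and $x_n$ close enough to $z$, Theorem 4.1(ii) and (4.5) yield

$$V(x_{j+1})\le V(x_j)-\frac{1-\theta}4\lambda a_j+Cf(x_n)+\varepsilon_j^2.\tag{4.7}$$

By (A3), each $\sqrt{\varphi_j}$ is $1$-Lipschitz. Hence $\sqrt{\varphi_j(x_n)}\le C\sum_{l=n}^j\sqrt{a_l}$, and (A2) gives

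$$\sum_{j=n}^{n+N-1}a_j\ge cf(x_n).$$

Sum (4.7) over the window. Since $\lambda\to\infty$ as $x_n\to z$, the terms $Cf(x_n)$ are absorbed. So there is $\delta_z>0$ such that

$$V(x_{n+N})\le V(x_n)-cf(x_n)\log\frac1{f(x_n)}+\sum_{j=n}^{n+N-1}\varepsilon_j^2\tag{4.8}$$

whenever $n\ge n_0$ and $\|x_n-z\|\le\delta_z$. We decrease $\delta_z$ so that $V(x)\ge\|x-z\|^2$ and $f(x)\le1/2$ for $\|x-z\|\le\kappa\delta_z$.

Induction over windows, using (4.6) and (4.8), gives the following statement.

($*$) Suppose that $0<\eta\le\delta_z$, $n\ge n_0$, $\|x_n-z\|\le\eta$, and $V(x_n)+\sum_{j\ge n}\varepsilon_j^2\le\eta^2$. Then $\|x_{n+lN}-z\|\le\eta$ for all $l\ge0$, and $\|x_j-z\|\le\kappa\eta$ for all $j\ge n$.

(i) Take $z=\bar x$ and $\eta\le\delta_z$ with $\kappa\eta\le\delta$. Fix $n\ge n_0$ with $\sum_{j\ge n}\varepsilon_j^2\le\eta^2/2$. By (4.5), if $\delta'$ is small, then $x_1,\dots,x_n$ lie within $\eta$ of $\bar x$ and $V(x_n)\le\eta^2/2$. So ($*$) applies. Summing (4.8) and using (4.6) gives $\sum f(x_j)<\infty$.

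(ii) We may assume that $\delta$ is so small that the last assertion of Lemma 4.1 applies and the Hessian is Fredholm on the closed $\delta$-ball. Then the sequence has a strong cluster point $z$ with $f(z)=0$. For every $\eta\le\delta_z$, the hypotheses of ($*$) at $z$ hold for some $n$. Hence $x_n\to z$.

(iii) Take $z=\bar x$, and define a small number $t_n\ge0$ by $V(x_n)=\frac12t_n^2\log(1/t_n)$. Then $t_n\asymp\|x_n-\bar x\|$ and $ct_n^\gamma\le f(x_n)\le Ct_n^2$. So the decrease in (4.8) is at least $ct_n^\gamma\log(1/t_n)$.

The derivative of $\frac12t^2\log(1/t)$ on $[0,t_n]$ is at most $t_n\log(1/t_n)$. Therefore $t_{n+N}\le t_n-ct_n^{\gamma-1}$. As long as $t_n>0$, the quantity $t_n^{2-\gamma}$ increases by at least a fixed amount in each window. This gives the rate. □

**Remark 4.1** If $\bar x$ is an isolated zero, an exponent $\gamma$ as in (iii) exists by (4.1) and the Łojasiewicz inequality on $K$. For even $\gamma$, the rate is attained by gradient descent on $t^\gamma$. The value $\theta=1$ is not allowed, since $\varphi_n=\|\cdot\|^2$ gives $x_{n+1}=-x_n$.

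We call a sequence $\{i_n\}\subset\{1,\dots,m\}$ *almost cyclic* if there is $N$ such that every index occurs among any $N$ consecutive terms.

**Corollary 4.1** *Let $\{i_n\}$ be almost cyclic, and let $0<a\le1$.*

(i) *Let $F_1,\dots,F_m$ be analytic maps from a neighborhood of $\bar x$ into Hilbert spaces. Assume that $F_i(\bar x)=0$ and that $\sum_iDF_i(\bar x)^*DF_i(\bar x)$ is Fredholm. Let $a\le r_n\le1/a$ and $r_n\|DF_{i_n}(\bar x)\|^2\le2-a$. Then the Landweber–Kaczmarz iteration*

$$x_{n+1}=x_n-r_nDF_{i_n}(x_n)^*F_{i_n}(x_n),$$

*started near $\bar x$, converges strongly to a common zero.*

(ii) *Let $S_1,\dots,S_m$ be closed sets that are analytic submanifolds near a common point $\bar x$. Assume that the sum of the projections onto their normal spaces at $\bar x$ is Fredholm. Let $a\le r_n\le2-a$. Then the relaxed projections*

$$x_{n+1}=x_n+r_n(P_{S_{i_n}}x_n-x_n),$$

*started near $\bar x$, converge strongly to a common point.*

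*Proof* Put $f_i:=\frac12\|F_i\|^2$ in (i) and $f_i:=\frac12\operatorname{dist}(\cdot,S_i)^2$ in (ii). These functions are analytic near $\bar x$. Apply Theorem 4.2 on a small ball, with $f=\sum f_i$ and $\varphi_n=r_nf_{i_n}$. □

**Remark 4.2** The trajectories can have infinite length, in contrast with the descent theory of [5, 6]. For alternating projections between the line $t=0$ and the parabola $t=s^2$, successive abscissas satisfy $s_n=s_{n+1}+2s_{n+1}^3$. For $s_1>0$ this gives $s_n\asymp n^{-1/2}$, so the step lengths are comparable to $1/n$.

## 5 Application to the split DC program

For $i=1,\dots,m$, let $A_i:H\to H_i$ be a nonzero bounded linear operator between real Hilbert spaces. Let $f_i=g_i-h_i$, where $g_i,h_i:H_i\to\mathbb R$ are continuous and convex and $h_i$ is Fréchet differentiable. Put

$$\Omega:=\{x\in H:A_ix\in\arg\min f_i\text{ for all }i\}.$$

Problem (SDCP) is the case $m=2$, $A_1=I$, $A_2=A$. Let $\{i_n\}$ be almost cyclic, let $k_n\in\mathbb N$, and assume that for some $a,b>0$,

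$$a\le\beta_n\le b,\qquad a\le r_n\|A_{i_n}\|^2\le2-a.$$

**Algorithm 5.1** From $x_1\in H$, compute, with $i=i_n$,

$$\begin{cases}u_0:=A_ix_n,\\ u_{l+1}:=\arg\min_u\{g_i(u)+\frac1{2\beta_n}\|u-A_ix_n\|^2-\langle\nabla h_i(u_l),u\rangle\},\quad 0\le l<k_n,\\ x_{n+1}:=x_n-r_nA_i^*(A_ix_n-u_{k_n}).\end{cases}$$

For (SDCP), take $k_n=1$, the order $2,1,2,1,\dots$, and $r_n=1$ whenever $i_n=1$. Then two steps of Algorithm 5.1 with the same $\beta$ form one step of Algorithm 1.1.

**Theorem 5.1** *Let $\bar x\in\Omega$. Assume that each $f_i$ is analytic near $A_i\bar x$ and that $\sum_iA_i^*\nabla^2f_i(A_i\bar x)A_i$ is Fredholm. Assume also one of the following conditions.*

(I) *For each $i$, either $h_i=\frac L2\|\cdot\|^2$ for some $L\ge0$ or $g_i=\frac\rho2\|\cdot\|^2$ for some $\rho>0$, and $k_n=1$ for all $n$.*

(II) *Each $\nabla h_i$ is $L$-Lipschitz, $bL<1$, and $\sum_n(bL)^{2k_n}<\infty$.*

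*Then, for every $\delta>0$, each sequence generated by Algorithm 5.1 from a point sufficiently close to $\bar x$ stays within $\delta$ of $\bar x$ and converges strongly to a point of $\Omega$.*

*Proof* Subtract constants so that $\min f_i=0$. The function $f:=\sum f_i\circ A_i$ satisfies the assumptions of Sect. 4 near $\bar x$, and its zero set is $\Omega$. We write each step in the form of Algorithm 4.1, with

$$\varphi_n\asymp f_{i_n}\circ A_{i_n},\qquad \|\nabla\varphi_n\|^2\le2r_n\|A_{i_n}\|^2\varphi_n,\tag{5.1}$$

and with $\{\varphi_n\}$ bounded in $C^\infty$ on a small ball. These properties imply (A1)–(A3).

*Exact proximal steps.* Suppose that $f_i+\frac L2\|\cdot\|^2$ is convex and that $\beta$ ranges over a compact subset of $(0,1/L)$, where $1/0:=\infty$. Let $p_\beta(y)$ be the unique minimizer in

$$E_\beta(y):=\min_u\{\beta f_i(u)+\tfrac12\|u-y\|^2\}.$$

Then $\|p_\beta(y)-y\|\le\|y-A_i\bar x\|$. So near $A_i\bar x$, the map $p_\beta$ is the local inverse of $I+\beta\nabla f_i$. The derivative of the latter map is at least $\frac12I$ on a ball independent of $\beta$. Hence $\{E_\beta\}$ is bounded in $C^\infty$ near $A_i\bar x$, and $\nabla E_\beta=I-p_\beta$.

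Moreover, $\frac12\|y-p_\beta(y)\|^2\le E_\beta(y)\le\beta f_i(y)$. By (2.2),

$$\sqrt{f_i(y)}\le\sqrt{f_i(p_\beta(y))}+C\|y-p_\beta(y)\|\le C\sqrt{E_\beta(y)}.$$

Therefore $\varphi_n:=r_nE_\beta\circ A_i$ satisfies (5.1), and $\nabla\varphi_n(x)=r_nA_i^*(A_ix-p_\beta(A_ix))$.

*Case* (I). If $h_i=\frac L2\|\cdot\|^2$, then $u_1=p_\beta(A_ix_n)$ with $\beta=\beta_n/(1+\beta_nL)$. This is an exact proximal step.

If $g_i=\frac\rho2\|\cdot\|^2$, then $u_1=A_ix_n-\beta\nabla f_i(A_ix_n)$ with $\beta=\beta_n/(1+\beta_n\rho)$. Convexity of $h_i$ and $f_i\ge0$ give $\|\nabla f_i\|^2\le2\rho f_i$. Since $\beta\rho<1$, the function $\varphi_n:=r_n\beta f_i\circ A_i$ satisfies (5.1). In both cases $e_n=0$.

*Case* (II). The function $f_i+\frac L2\|\cdot\|^2$ is convex. The inner loop iterates the map

$$u\mapsto(I+\beta_n\partial g_i)^{-1}\big(A_ix_n+\beta_n\nabla h_i(u)\big).$$

This map is a $bL$-contraction with fixed point $p:=p_{\beta_n}(A_ix_n)$. With $\varphi_n:=r_nE_{\beta_n}\circ A_i$, the error satisfies

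$$\|e_n\|=r_n\|A_i^*(u_{k_n}-p)\|\le C(bL)^{k_n}\|A_ix_n-p\|\le C(bL)^{k_n}\sqrt{\varphi_n(x_n)}.$$

Theorem 4.2 applies in both cases. □

**Remark 5.1** In (II), logarithmically growing $k_n$ suffice. For analytic data, the condition $\rho>L$ of [2] gives $\nabla^2f_1\ge(\rho-L)I$. The Fredholm condition already holds if this inequality is true at $\bar x$ up to a compact operator. It can also hold when none of the individual Hessians is Fredholm.

The next example shows that one cannot take $k_n=1$ for arbitrary decompositions.

**Example 5.1** Let $H_1=H_2=\mathbb R^2$ and $A=I$. Fix $\beta,r>0$ and $0<\delta<\beta/(1+\beta)$. Put $a_1:=(0,1)$, $a_2:=(-\delta,1)$, and

$$f_i(x):=\tfrac12\langle a_i,x\rangle^2,\qquad h_1(s,t):=\tfrac12(s+t)^2,\qquad h_2:=0,\qquad g_i:=f_i+h_i.$$

The unique solution is $0$. With constant parameters $\beta$ and $r$, Algorithm 1.1 is $x_{n+1}=T_1T_2x_n$, where

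$$T_1=I-c_1wa_1^\top,\qquad T_2=I-c_2a_2a_2^\top,\qquad w=(-\beta,1+\beta),$$

for some $c_1,c_2>0$. Here $w$ is a positive multiple of $(I+\beta\nabla^2h_1)^{-1}a_1$. We have

$$\det(I-T_1T_2)=c_1c_2\det[w,a_2]\det[a_1,a_2]=c_1c_2\,\delta\,\big(\delta(1+\beta)-\beta\big)<0.$$

So $T_1T_2$ has a real eigenvalue greater than $1$. The iterates are unbounded for some starting points arbitrarily close to $0$.

Finally, we show that the Fredholm condition is sharp. Fix $A\neq0$ and bounded positive semidefinite self-adjoint operators $B_i$ on $H_i$, $i=1,2$. Call an instance of (SDCP) *admissible* if $0$ is a solution, each $f_i$ is analytic near $0$ with $\nabla^2f_i(0)=B_i$, and each $h_i$ is a nonnegative multiple of $\|\cdot\|^2$.

**Theorem 5.2** *The following statements are equivalent.*

(a) *The operator $B:=B_1+A^*B_2A$ is Fredholm.*

(b) *For every admissible instance, and all parameters with $\beta_n$ in a compact subset of $(0,\infty)$ and $r_n\|A\|^2$ in a compact subset of $(0,2)$, Algorithm 1.1 converges strongly to a solution from every point near $0$.*

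(c) *For every admissible instance with polynomial $f_1,f_2$, there are constant parameters $\beta>0$ and $0<r<\|A\|^{-2}$ for which every sequence of Algorithm 1.1 started near $0$ has a solution among its weak cluster points.*

*Proof* Theorem 5.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Put $\epsilon_j:=2^{-j}$, and choose orthonormal vectors $e_j\in H_1$ with $\langle Be_j,e_j\rangle\le\epsilon_j^6$. Define

$$\begin{aligned}f_1(x)&:=\tfrac12\langle B_1x,x\rangle+\sum_{j=1}^\infty\langle x,e_j\rangle^4\big(\langle x,e_j\rangle-\epsilon_j\big)^2+\|x\|^8,\\ f_2(y)&:=\tfrac12\langle B_2y,y\rangle.\end{aligned}$$

These are continuous polynomials with the prescribed Hessians, and $0$ is the only solution. The second derivatives of $t^4(t-\epsilon_j)^2$ have a common lower bound $-L$ with $L>0$. So the instance is admissible with $h_1:=\frac L2\|\cdot\|^2$ and $h_2:=0$.

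Fix any $\beta>0$ and $0<r<\|A\|^{-2}$. Put $\beta':=\beta/(1+\beta L)$ and $\varphi:=rE_\beta\circ A$, where $E_\beta$ is formed from $f_2$. Then $x_{n+1}$ minimizes

$$u\mapsto\beta'f_1(u)+\tfrac12\|u-x_n+\nabla\varphi(x_n)\|^2,$$

and $\nabla\varphi$ is $r\|A\|^2$-Lipschitz. Comparison with $u=x_n$ shows that $\Psi:=\beta'f_1+\varphi\ge0$ satisfies

$$\Psi(x_{n+1})+\tfrac12(1-r\|A\|^2)\|x_{n+1}-x_n\|^2\le\Psi(x_n).$$

Start at $x_1:=\epsilon_je_j$. Then $\Psi(x_1)\le C\epsilon_j^8$, with $C$ independent of $j$. The numbers $t_n:=\langle x_n,e_j\rangle/\epsilon_j$ therefore satisfy

$$t_1=1,\qquad t_n^4(t_n-1)^2\le C\epsilon_j^2,\qquad |t_{n+1}-t_n|\le C\epsilon_j^3.$$

For large $j$, they can neither enter the interval $[\frac14,\frac34]$ nor jump over it. Hence $\langle x_n,e_j\rangle\ge\frac34\epsilon_j$ for all $n$, and $0$ is not a weak cluster point. Since $\epsilon_je_j\to0$, statement (c) fails. □

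**Remark 5.2** Take the function $f_1$ above with $B_1=0$ and any orthonormal sequence. For large $j$ it has a critical point near $\epsilon_je_j$ on the line $\mathbb Re_j$, with positive value. So it satisfies no Łojasiewicz gradient inequality at $0$. Nevertheless, Theorem 5.1 applies when it is paired with $A=I$ and $f_2=\frac12\|\cdot\|^2$. At these critical points the left side of Theorem 4.1(iii), for $\varphi=f_1$, is zero. Thus the error term $O(f)$ there cannot be replaced by $O(\varphi)$.

## References

1. Chuang, C.S., Chen, C.M.: Split proximal linearized algorithm and convergence theorems for the split DC program. J. Inequal. Appl. (2019). doi:10.1186/s13660-019-2084-9
2. Chuang, C.S., Yang, P.J.: Hybrid proximal linearized algorithm for the split DC program in infinite-dimensional real Hilbert spaces. J. Inequal. Appl. **2018**, 250 (2018)
3. Simon, L.: Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. Ann. Math. **118**, 525–571 (1983)
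4. Haraux, A., Jendoubi, M.A.: The Łojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework. J. Funct. Anal. **260**, 2826–2842 (2011)
5. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
6. Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**, 874–900 (2015)
7. Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., Tran, D.B., Vo, N.V.: Inexact DC algorithms in Hilbert spaces with applications to PDE-constrained optimization. arXiv:2601.06622 (2026)
8. Baillon, J.B., Combettes, P.L., Cominetti, R.: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. **262**, 400–408 (2012)
9. Noll, D., Rondepierre, A.: On local convergence of the method of alternating projections. Found. Comput. Math. **16**, 425–455 (2016)
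10. Liu, C., Drusvyatskiy, D., Belkin, M., Davis, D., Ma, Y.A.: Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601 (2023)
11. Haltmeier, M., Leitão, A., Scherzer, O.: Kaczmarz methods for regularizing nonlinear ill-posed equations I: convergence analysis. Inverse Probl. Imaging **1**, 289–298 (2007)
12. Kirchheim, B., Kopecká, E., Müller, S.: Do projections stay close together? J. Math. Anal. Appl. **350**, 859–871 (2009)
13. Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025)
14. Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026)
15. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
16. Feehan, P.M.N.: Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. Geom. Topol. **23**, 3273–3313 (2019)
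17. Kalton, N.J., Peck, N.T.: Twisted sums of sequence spaces and the three space problem. Trans. Am. Math. Soc. **255**, 1–30 (1979)
18. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
19. Kurdyka, K.: On a subanalytic stratification satisfying a Whitney property with exponent 1. In: Real Algebraic Geometry. Lecture Notes in Math., vol. 1524, pp. 316–322. Springer, Berlin (1992)
20. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. Éc. Norm. Supér. **27**, 661–696 (1994)
21. Nguyen, N., Valette, G.: Lipschitz stratifications in o-minimal structures. Ann. Sci. Éc. Norm. Supér. **49**, 399–421 (2016)
22. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
23. Han, Q., Hong, J.X.: Isometric Embedding of Riemannian Manifolds in Euclidean Spaces. American Mathematical Society, Providence (2006)
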